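# The rules of information algebras of coherent sets of gambles in finite possibility spaces: decidable on three worlds, Π¹₁-complete on four

Claude

*Autonomous unpublished manuscript*

## Abstract

Coherent sets of gambles satisfy the axioms of an information algebra. We ask whether this list of axioms can be completed on a fixed finite possibility space, so as to yield every valid implication between equations. On at most three worlds, the valid implications are decidable. On four or more they form a $\Pi^1_1$-complete set, for every family of questions, so no effective list of axioms yields them all. This lower bound needs only combination. Moreover, a single finite list of premises can have $\Pi^1_1$-complete consequences in its own variables exactly when there are at least four worlds and two incomparable questions. Two binary variables suffice. The unknowns range over all coherent sets of gambles, not only the finitely generated or strictly desirable ones.

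## 1. Introduction and Overview

Developing a remark of Miranda and Zaffalon [9], Kohlas, Casanova and Zaffalon [6] showed that coherent sets of gambles form an information algebra, with questions given by arbitrary partitions of the possibility space. The multivariate case is treated in [2], and embeddings into set algebras in [7]. Their aim is to derive properties of desirability from a few axioms on combination and extraction (see also [5]).

These works do not determine how much of the behaviour of the two operations axioms can capture. We settle this for implications between equations on finite spaces. Up to three worlds, an algorithm decides validity. From four worlds on, validity is as hard as deciding whether a computable tree has no infinite branch. Hence every sound and effective extension of the axioms of [6] is incomplete, even when the extraction operators commute. By comparison, the algebra of subsets of the same space is finite, so its theory is decidable.

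The closest earlier results that we know concern convex sets. Grzegorczyk [3] and Tressl [13] proved undecidability of first-order theories of convex sets, where nested quantifiers are available. Our lower bound uses only finite lists of equations in one binary operation. Bukh and Jeffs [1] proved that realizability of intersection patterns by compact convex sets in the plane is decidable. Our treatment of three worlds rests on their idea of a minimal realization.

The lower bound adapts Jeffs' sunflower theorem [4] and von Staudt's constructions (see [14]). It stores registers in prime exponents, following Minsky [8], and places computations on a parabola, as Monniaux [10] does for program invariants. The main new step is a finite list of combination equations that copies a set of gambles from one plane to another without losing its boundary.

Section 2 fixes notation and Section 3 states the results. Section 4 obtains points and coordinates from combination, and Section 5 constructs the copying equations. Section 6 uses them to simulate programs. Section 7 brings in extraction in order to fix the premises. Proofs not given in the text are in the Appendix.

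## 2. Desirability

Let $\Omega$ have $n<\infty$ elements. The gambles form the space $\mathcal L=\mathbb R^n$, and $\mathcal L^+$ is the set of non-negative, non-zero gambles. By a *cone* we mean a possibly empty set that omits the zero vector and is closed under addition and positive scaling. A *coherent* set is a cone containing $\mathcal L^+$ (see [15]).

As in [6], $\Phi$ consists of the coherent sets together with $\mathcal L$, and $\mathcal C(A)$ is the least member of $\Phi$ containing $A$. The family $Q$ of *questions* is any join-semilattice of partitions of $\Omega$ containing the finest one. For $x\in Q$, let $\mathcal L_x$ be the space of gambles constant on the blocks of $x$. The algebra has null element $0=\mathcal L$, unit $1=\mathcal L^+$, and operations
$$\mathcal D\cdot\mathcal D'=\mathcal C(\mathcal D\cup\mathcal D'),\qquad \epsilon_x(\mathcal D)=\mathcal C(\mathcal D\cap\mathcal L_x).$$
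Explicitly,
$$\mathcal D\cdot\mathcal D'=\begin{cases}0&\text{if } f\in\mathcal D \text{ and } -f\in\mathcal D'\text{ for some }f,\\ \mathcal D\cup\mathcal D'\cup(\mathcal D+\mathcal D')&\text{otherwise,}\end{cases}\tag{1}$$
$$\epsilon_x(\mathcal D)=\mathcal L^+\cup\{f: f\ge g\text{ for some }g\in\mathcal D\cap\mathcal L_x\}.\tag{2}$$
We also use (1) to combine arbitrary cones.

Let $\Delta$ be the simplex of probability vectors on $\Omega$. A *credal set* is a non-empty compact convex subset of $\Delta$. Write $\pi_xq$ for the marginal of $q$ on the blocks of $x$. For a coherent $\mathcal D$ and a credal set $K$, put
$$\begin{aligned}
\mathcal M(\mathcal D)&=\{q\in\Delta:\langle q,f\rangle\ge0\text{ for all }f\in\mathcal D\},\\
\mathcal D_K&=\mathcal L^+\cup\{f:\langle q,f\rangle>0\text{ for all }q\in K\},\\
\operatorname{cyl}_xK&=\{q\in\Delta:\pi_xq\in\pi_xK\}.
\end{aligned}$$
The sets $\mathcal D_K$ are the *strictly desirable* sets. The following facts are standard.

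**Lemma 1.** *Let $\mathcal D,\mathcal D'$ be coherent and let $K,K'$ be credal sets.*

1. *$\mathcal M(\mathcal D)$ is a credal set, $\mathcal D_{\mathcal M(\mathcal D)}\subseteq\mathcal D$, and $\mathcal M(\mathcal D_K)=K$.*
2. *If $\mathcal D\cdot\mathcal D'\ne0$, then $\mathcal M(\mathcal D\cdot\mathcal D')=\mathcal M(\mathcal D)\cap\mathcal M(\mathcal D')$. If $K\cap K'\neq\emptyset$, then $\mathcal D_K\cdot\mathcal D_{K'}=\mathcal D_{K\cap K'}$.*
3. *$\mathcal M(\epsilon_x(\mathcal D))=\operatorname{cyl}_x\mathcal M(\mathcal D)$ and $\epsilon_x(\mathcal D_K)=\mathcal D_{\operatorname{cyl}_xK}$.*
4. *If $K\subseteq\mathcal M(\mathcal D)$, then $\mathcal D\cdot\mathcal D_K=\mathcal D\cup\mathcal D_K\ne0$.*

## 3. Rules of the Information Algebra

**Definition 2 (Rule).** Terms are built from variables, $0$ and $1$ by combination and the operators $\epsilon_x$, $x\in Q$. A *rule* is an implication
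$$\alpha_1=\beta_1,\ \dots,\ \alpha_r=\beta_r\ \Longrightarrow\ \alpha=\beta$$
between equations of terms. It is *valid* if it holds for every assignment of coherent sets on $\Omega$ to the variables.

A set of integers is $\Pi^1_1$ if it is defined by an arithmetical condition preceded by a universal quantifier over infinite sequences. Completeness refers to computable many-one reductions. Neither a $\Pi^1_1$-complete set nor its complement is recursively enumerable (see [11]).

**Theorem 3.** *Fix a finite $\Omega$ and any $Q$.*

1. *If $n\le3$, the set of valid rules is decidable.*
2. *If $n\ge4$, it is $\Pi^1_1$-complete. This remains true for rules with conclusion $0=1$ whose premises all have the form $X\cdot Y=Z$ or $X\cdot Y=0$.*

If $Q$ contains the one-block partition $\bot$, then $\mathcal D\in\Phi$ is coherent exactly when $\epsilon_\bot(\mathcal D)=1$. In that case the theorem also holds with variables ranging over all of $\Phi$.

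The questions do matter once the premises are fixed. A *presentation* is a finite set of variables with a finite list of premises in them. Its *consequences* are the equations in those variables that complete the premises to a valid rule.

**Theorem 4.** *Fix a finite $\Omega$ and any $Q$. If $n\ge4$ and $Q$ contains two incomparable questions, some presentation has a $\Pi^1_1$-complete set of consequences. Otherwise, each presentation has a decidable set of consequences.*

Both lower bounds apply to the multivariate model with two binary variables.

**Corollary 5.** *Let $4\le n<\infty$. No recursively enumerable set of first-order sentences true in $\Phi$ implies all valid rules. Moreover, some invalid rule holds for all semialgebraic coherent sets, and hence for all finitely generated ones.*

Indeed, the consequences of such a set of sentences are recursively enumerable. So are the rules with a semialgebraic counterexample, by Tarski's effective quantifier elimination for the real field [12].

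The next two results give the upper bounds in Theorem 3. The first also shows that the lower bound needs premises.

**Proposition 6.** *For every finite $\Omega$, the valid rules form a $\Pi^1_1$ set, and the valid rules without premises form a decidable set.*

**Proposition 7.** *If $n\le3$, every invalid rule has a semialgebraic counterexample whose complexity is bounded computably in the length of the rule. Validity is therefore decidable.*

## 4. Structure of Points and Segments

In Sections 4 to 6 we assume $n\ge4$.

A *table* is a finite list of equations $X\cdot Y=Z$ and $X\cdot Y=0$. A table can require $X\subseteq Y$, by $X\cdot Y=Y$. Since variables never take the value $0$, it can also require a product to be non-null, by naming it with a new variable. We use abbreviations such as $Z\subseteq X\cdot Y\ne0$ freely.

**Definition 8 (Expressible relation).** A relation among credal sets $K_1,\dots,K_r$ is *expressible* if some table, in variables $X_1,\dots,X_r$ and auxiliary ones, has the following properties:

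- in every coherent solution, $\mathcal M(X_1),\dots,\mathcal M(X_r)$ satisfy the relation;
- whenever $K_1,\dots,K_r$ satisfy the relation, the values $X_i=\mathcal D_{K_i}$ extend to a coherent solution.

Expressible relations are closed under conjunction and existential quantification. By Lemma 1, they include $K\cap K'=K''$, $K\subseteq K'$ and $K\cap K'\ne\emptyset$. Disjointness needs more work, because contradictory coherent sets can have credal sets that touch.

**Lemma 9.** *The following relations are expressible:*

1. *$K\cap K'=\emptyset$;*
2. *$\dim K\le k$, for each $0\le k\le n-3$;*
3. *$K,K',K''$ are single points, and the second lies strictly between the other two;*
4. *$K_1,\dots,K_n$ are affinely independent points.*

This allows us to introduce rational constants, up to a change of coordinates.

**Definition 10 (Chart, pinned table).** A *chart* is a $4\times3$ matrix of rank three with positive rational entries. Fix a chart $T$ with columns $c_0,c_1,c_2$.

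A cone $X\subseteq\mathbb R^4$ is *pinned at* $v$ if $\langle v,f\rangle\ge0$ for all $f\in X$. A *pinned table* is a table together with finitely many requirements that a variable be pinned. Each pin is either a given non-negative, non-zero rational vector, or the *movable pin*. A *solution at* $p=(p_0,p_1,p_2)\in\mathbb R^3_{>0}$ assigns cones in $\mathbb R^4$ to the variables and meets all requirements, with $Tp$ as the movable pin.

We identify $\mathbb R^4$ with the first four coordinates of $\mathbb R^n$. For a non-negative $v\ne0$, let $[v]\in\Delta$ be its normalization.

**Proposition 11.** *Let $\Sigma$ be a pinned table and $\Gamma_0$ a finite set of non-negative, non-zero vectors in $\mathbb Q^4$. One can compute a table $\Sigma^*$, with distinguished variables $X_*$ and $X_v$ for $v\in\Gamma_0$, such that:*

1. *If $\Sigma$ has a solution at $p$ in coherent sets on four worlds, then $\Sigma^*$ has a coherent solution on $\Omega$ with $X_v=\mathcal D_{\{[v]\}}$ and $X_*=\mathcal D_{\{[p_0c_0+p_2c_2]\}}$.*
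2. *For every coherent solution of $\Sigma^*$ on $\Omega$, there are $p\in\mathbb R^3_{>0}$ and an invertible non-negative matrix $\Lambda$ such that $\Sigma$ has a solution at $p$, and*
$$\mathcal M(X_v)=\{[\Lambda v]\},\qquad \mathcal M(X_*)=\{[\Lambda(p_0c_0+p_2c_2)]\}.$$

## 5. Charts

A chart relates gambles on four worlds to gambles on three. For a cone $X\subseteq\mathbb R^4$ and a coherent set $C\subseteq\mathbb R^3$, define
$$\operatorname{tr}_TX=T^\top(X\cup\{0\})+\mathbb R^3_{\ge0},\qquad \operatorname{lift}_TC=\{f:T^\top f\in C\}.$$
The trace of a non-null product is the sum of the traces. Lifts are coherent because $T$ is positive. Lifting preserves products and contradictions because $T^\top$ is onto. Also,
$$\operatorname{lift}_TC\ \cup\ \mathbb R_{>0}h\ \text{ is coherent whenever }0\ne h\in\ker T^\top.\tag{3}$$

The fourth world gives enough room to pass from any chart to any other.

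**Lemma 12.** *From charts $T,T'$ one can compute a pinned table $\operatorname{Link}_{T,T'}(X,X')$, with auxiliary variables and no movable pin, such that:*

1. *every solution satisfies $\operatorname{tr}_{T'}X'\subseteq\operatorname{tr}_TX$;*
2. *for every coherent $C\subseteq\mathbb R^3$, the values $X=\operatorname{lift}_TC$ and $X'=\operatorname{lift}_{T'}C$ extend to a coherent solution.*

No closures are taken in item 1. This matters, since we shall store information in boundary gambles.

From now on we omit the subscript for the fixed chart $T$. For rational $\rho>0$, let $\delta_\rho=\operatorname{diag}(1,\rho,\rho^2)$. Write $X\preceq_\rho Y$ for $\operatorname{Link}_{T,T\delta_\rho}(Y,X')$ together with $X\subseteq X'$, where $X'$ is new. By Lemma 12,
$$X\preceq_\rho Y\quad\text{implies}\quad\delta_\rho\operatorname{tr}X\subseteq\operatorname{tr}Y.\tag{4}$$
Conversely, if $\delta_\rho C\subseteq C'$, then $\operatorname{lift}C\preceq_\rho\operatorname{lift}C'$ can be satisfied with coherent auxiliary sets.

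## 6. Programs

**Definition 13 (Program).** A *program* has finitely many predicates on $(0,\infty)$, among them $\mathsf{In}$ and $\mathsf{Out}$, and finitely many clauses of these kinds:

- *Conjunction:* $P(t)\wedge P'(t)\to P''(t)$.
- *Scaling:* $P(t)\to P'(\rho t)$, with $\rho>0$ rational.
- *Guard:* $P(t)\wedge t\le1\to P'(t)$, or $P(t)\wedge t\ge1\to P'(t)$.

It *accepts* $s>0$ if $\mathsf{Out}(s)$ can be derived from the single fact $\mathsf{In}(s)$.

We use the following classical fact (see [11, Chapter 16]). There is a uniformly computable sequence of non-empty trees $\mathcal T_k\subseteq\mathbb Z^{<\omega}$, $k\ge0$, such that the set of $k$ for which $\mathcal T_k$ has no infinite branch is $\Pi^1_1$-complete.

Let $G=\{2^i3^j:i,j\in\mathbb Z\}$, a dense subset of $(0,\infty)$. A *$G$-interval* is an interval $[c,d]$ with $c\le d$ in $G$.

**Lemma 14.**

1. *From an algorithm enumerating $G$-intervals, one can compute a program that accepts exactly the points of their union.*
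2. *Let $J\subseteq(0,\infty)$ be a non-empty open interval whose endpoints are algebraic or infinite. Uniformly in $k$ and $J$, one can enumerate $G$-intervals contained in $J$ that cover $J$ if and only if $\mathcal T_k$ has no infinite branch.*

It is well known that an open disc stays convex when an arbitrary part of its boundary is added. We use this to represent predicates. A gamble on three worlds is read as a quadratic polynomial, and $P(t)$ means that the polynomial $(r-t)^2$ is not desirable.

To a program $\Pi$ we associate a pinned table $\Sigma_\Pi$. It has a variable $X_P$ for each predicate, and the following requirements.

- **T1.** A variable $R$ carries the movable pin, $R\preceq_\rho R$ for $\rho\in\{2,3,\frac12,\frac13\}$, and $X_P\subseteq R$ for all $P$.
- **T2.** For each conjunction, $X_{P''}\subseteq X_P\cdot X_{P'}\ne0$.
- **T3.** For each scaling, $X_{P'}\preceq_\rho X_P$.
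- **T4.** For each guard, $X_{P'}\subseteq X_P\cdot Y\ne0$ with a new variable $Y$. This variable is pinned at $c_1$ and $c_0+c_2$. It is also pinned at $c_0$ for the guard $t\le1$, and at $c_2$ for the guard $t\ge1$.
- **T5.** A variable $E$ carries the movable pin, variables $U_+,U_-$ are pinned at $c_0,c_1,c_2$, and
$$X_{\mathsf{Out}}\cdot E=0,\qquad U_+\cdot U_-=0,\qquad (X_{\mathsf{In}}\cdot E)\cdot U_\pm\ne0 .$$

**Proposition 15.** *If $\Sigma_\Pi$ has a solution at $p$, then $\Pi$ does not accept $\sqrt{p_2/p_0}$. If $\Pi$ does not accept $s$, then $\Sigma_\Pi$ has a solution at $(1,s,s^2)$ in coherent sets.*

Now apply Lemma 14 with $J=(0,\infty)$. From $k$ we compute a program $\Pi$ that accepts every $s>0$ exactly when $\mathcal T_k$ has no infinite branch. By Propositions 11 and 15, this happens exactly when the rule $\Sigma_\Pi^*\Rightarrow0=1$ is valid. Together with Propositions 6 and 7, this proves Theorem 3.

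## 7. Incomparable Questions

Suppose that $n\ge4$ and that $x,y\in Q$ are incomparable. Choose worlds $\omega_1,\omega_2$ separated by $y$ but not by $x$, and worlds $\omega_3,\omega_4$ separated by $x$ but not by $y$. Number $\Omega$ so that they are among the first four worlds, and let $o$ be the uniform distribution on those four. With $e_\omega$ the unit vectors, put
$$a=\tfrac1{20}(e_{\omega_1}-e_{\omega_2}),\qquad b=\tfrac1{20}(e_{\omega_3}-e_{\omega_4}),$$
$$z(\theta)=o+\theta(2a+b),\qquad z'(\theta)=o+\theta(a+b)\qquad(0\le\theta\le1).$$
Both marginal maps are injective on both segments, and
$$\pi_xz(\theta)=\pi_xz'(\theta),\qquad \pi_yz'(\theta)=\pi_yz(\theta/2).\tag{5}$$
Thus two extractions can halve $\theta$. We shall use the number of halvings to select a tree.

Choose the chart $T$ with $c_0=z(1)$ and $c_2=z(0)$. For $s=\sqrt{p_2/p_0}$ we then have $[p_0c_0+p_2c_2]=z(1/(1+s^2))$. Let
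$$J_k=\{s>0:\ 2^{-k-1}<1/(1+s^2)<2^{-k}\}.$$
These intervals are disjoint. By Lemma 14, a single program $\Pi$ has the following property for all $k$: it accepts all of $J_k$ exactly when $\mathcal T_k$ has no infinite branch.

Form $\Sigma_\Pi^*$ with $\Gamma_0=\{z(j/4),z'(j/4):0\le j\le4\}$, and write $q_v$ for the point of $\mathcal M(X_v)$. Add variables $L,L',B$ and equations expressing the following conditions.

- $\mathcal M(L)$ contains $q_{z(0)},q_{z(1)}$, and $\mathcal M(L')$ contains $q_{z'(0)},q_{z'(1)}$. Both have dimension at most one.
- $\mathcal M(B)$ is contained in $\mathcal M(L)$, contains $q_{z(3/4)}$, and omits $q_{z(1/2)}$ and $q_{z(1)}$.
- For $\theta\in\{0,\frac12,1\}$, we have $\pi_xq_{z(\theta)}=\pi_xq_{z'(\theta)}$ and $\pi_yq_{z'(\theta)}=\pi_yq_{z(\theta/2)}$.
- $\pi_xq_{z'(0)}\ne\pi_xq_{z'(1)}$ and $\pi_yq_{z(0)}\ne\pi_yq_{z(1)}$.

The last two items say that certain cylinders are equal or disjoint. By Lemmas 1(3) and 9, all four are therefore expressible in the sense of Definition 8, once extraction is allowed in the equations. This is our presentation. Define terms
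$$\beta_0=B,\qquad\beta_{k+1}=L\cdot\epsilon_y(L'\cdot\epsilon_x(\beta_k)).$$

**Proposition 16.** *The equation $X_*\cdot\beta_k=0$ is a consequence of this presentation if and only if $\mathcal T_k$ has no infinite branch.*

With Proposition 6, this gives the first half of Theorem 4. The case $n\le3$ of the second half follows from Theorem 3.

It remains to treat a chain of questions $x_1<\dots<x_r$, listed from coarse to fine. Let $S_{r+1}$ consist of $0$ and the variables of the presentation. For $j=r,\dots,1$, let $S_j$ consist of the terms $\epsilon_{x_j}(\alpha)$, where $\alpha$ is the product of a subset of $S_{j+1}\cup\dots\cup S_{r+1}$. All these sets are finite.

A product of their members splits as $\alpha'\cdot\alpha''$, where $\alpha'$ collects the factors from $S_1\cup\dots\cup S_j$. Then $x_j$ is a support of $\alpha'$, and the axioms of [6] give
$$\epsilon_{x_j}(\alpha'\cdot\alpha'')=\alpha'\cdot\epsilon_{x_j}(\alpha'').$$
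This is again such a product. Every term therefore reduces effectively to one of finitely many normal forms, and a finite list of answers decides the consequences. This completes the proof of Theorem 4.

## 8. Conclusions

On a finite possibility space, the valid rules of the algebra of [6] can be generated effectively exactly when there are at most three worlds. On larger spaces, combination alone gives the greatest possible complexity. Two incomparable questions give it within a single presentation.

The lower bounds concern equations whose unknowns are arbitrary coherent sets. They do not affect the computation of natural extensions of finite assessments. The simulation also depends on boundary gambles, so it does not determine the complexity of the corresponding problem for coherent lower previsions.

Finally, $\Phi$ is a lattice, and one may allow intersection in terms. The lower bounds then persist, but our decision procedures do not cover this larger language.

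## Appendix A.

**Proof of Lemma 1.**

1. Separating $\mathcal D$ from the origin gives a non-zero vector that is non-negative on $\mathcal D$. Every such vector has non-negative entries, so $\mathcal M(\mathcal D)\ne\emptyset$. By the bipolar theorem, the closure of $\mathcal D$ consists of the gambles non-negative on $\mathcal M(\mathcal D)$. A gamble positive on this compact set is interior to the closure, and so belongs to the convex set $\mathcal D$. Strict separation gives $\mathcal M(\mathcal D_K)=K$.

2. The first claim follows from (1). The product $\mathcal D_K\cdot\mathcal D_{K'}$ lies in $\mathcal D_{K\cap K'}$ and has credal set $K\cap K'$. Item 1 gives equality.

3. Put $K=\mathcal M(\mathcal D)$. Each point of $\operatorname{cyl}_xK$ is non-negative on $\mathcal D\cap\mathcal L_x$. At any other point of $\Delta$, some gamble of $\mathcal L_x$ that is positive on $K$ is negative, and this gamble lies in $\mathcal D$. This proves the first claim. The second follows from $\mathcal D_K\cap\mathcal L_x\subseteq\mathcal D_{\operatorname{cyl}_xK}$ and item 1.

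4. The union omits the zero gamble and is closed under addition. ∎

**Proof of Proposition 6.** Call $\mathcal C(A)$ finitely generated if $A$ is finite. This includes the null element. Induction on a term $\alpha$, using (1) and (2), gives two facts.

- (a) The term is monotone. If it has $\ell$ occurrences of variables and $f\in\alpha(\vec{\mathcal D})$, then $f\in\alpha(\vec{\mathcal D}')$ for some $\mathcal D_i'\subseteq\mathcal D_i$ with at most $\ell$ generators each.
- (b) On finitely generated arguments its value is finitely generated. Membership in that value is a computable first-order condition over $\mathbb R$ on the generators.

For (a), membership in (1) or (2) needs at most one witness from each argument. For (b), a linear section of a polyhedral cone is polyhedral.

By (a), a false equation has a counterexample with boundedly many generators. By (b) and [12], its existence is decidable.

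Now consider a general rule. We claim that it is invalid exactly when, possibly after exchanging $\alpha$ and $\beta$, there are a gamble $f$ and finitely generated coherent assignments $\vec{\mathcal D}^0\subseteq\vec{\mathcal D}^1\subseteq\cdots$ such that, for all $m$ and $j$,
$$\alpha_j(\vec{\mathcal D}^m)\subseteq\beta_j(\vec{\mathcal D}^{m+1}),\qquad \beta_j(\vec{\mathcal D}^m)\subseteq\alpha_j(\vec{\mathcal D}^{m+1}),\qquad f\in\alpha(\vec{\mathcal D}^0)\setminus\beta(\vec{\mathcal D}^m).$$
Given a counterexample, (a) and (b) let us choose such a sequence inside it, one stage at a time. Conversely, terms commute with increasing unions by (a), so the union of such a sequence is a counterexample.

By quantifier elimination, each displayed condition is a Boolean combination of polynomial inequalities in $f$ and the generators. The same holds for coherence and inclusion of the stages. The whole requirement is therefore arithmetical in a sequence of reals, and validity is $\Pi^1_1$. ∎

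**Proof of Proposition 7.** A cone in a plane is empty, a ray, or an open sector of angle at most $\pi$ with some of its bounding rays. It is thus a union of at most four sets $\{\lambda g+\mu g':\lambda,\mu>0\}$. This settles $n\le2$.

Let $n=3$ and take a counterexample. Let $\mathcal D_1,\dots,\mathcal D_m$ be the coherent values of the subterms, and put $K_i=\mathcal M(\mathcal D_i)$. Collect in a finite set $F$:

- for each $i$ and $\omega$, points of $K_i$ minimizing and maximizing $q(\omega)$;
- the vertices of each $K_i$ that has at most four extreme points;
- whenever $\mathcal D_i\not\subseteq\mathcal D_j$, a point $q\in K_j$ with $\langle q,f_{ij}\rangle\le0$, for a chosen $f_{ij}\in\mathcal D_i\setminus\mathcal D_j$.

The last points exist by Lemma 1(1), and $|F|\le m^2+10m$.

*Step 1: polygons.* This step is a form of a result of Bukh and Jeffs [1], and we give a direct argument. Consider all families $(H_i)$ of compact convex sets such that $K_i\cap F\subseteq H_i\subseteq K_i$, and such that $H_i\cap H_j\subseteq H_l$ whenever $K_i\cap K_j\subseteq K_l$. Their componentwise intersection $(K_i')$ is the least such family.

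Choose coordinates in the plane of $\Delta$. The vertical line with abscissa $\xi$ meets each $K_i'$ in a possibly empty interval. The *type* of $\xi$ records which intervals are empty and the signs of all differences between their endpoints. It also records the position of $\xi$ relative to each abscissa of $F$. There are at most $N=2^m3^{4m^2+|F|}$ types.

Suppose that $\xi<\xi'$ have the same type. The closed strip between them contains no point of $F$. Each $K_i'$ contains a point of $F$, so a set missing both lines misses the strip. In every other $K_i'$, replace the part in the strip by the convex hull of the two sections. This intersects the set with two half-planes, so it remains compact and convex.

On each vertical line in the strip, the new endpoints are ordered as at $\xi$. Hence all required inclusions persist. By minimality nothing has changed, so no $K_i'$ has an extreme point strictly inside the strip. Each type therefore contains at most two abscissae of extreme points, and each $K_i'$ is a polygon with at most $4N$ vertices.

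*Step 2: a new counterexample.* Put $\mathcal D_i'=\mathcal D_i\cdot\mathcal D_{K_i'}=\mathcal D_i\cup\mathcal D_{K_i'}$. This is coherent, with credal set $K_i'$. Replace each value $\mathcal D_i$ of a variable by $\mathcal D_i'$. Null subterms remain null by monotonicity. We check by induction that a subterm with old value $\mathcal D_i$ has new value $\mathcal D_i'$.

The unit is unchanged, since its credal set has three vertices. If $\mathcal D_l=\mathcal D_i\cdot\mathcal D_j$, then $K_l'=K_i'\cap K_j'$, and Lemma 1(2) gives $\mathcal D_l'=\mathcal D_i'\cdot\mathcal D_j'$. Extraction to the finest partition is the identity.

Let $\mathcal D_j=\epsilon_x(\mathcal D_i)$ for another question $x$. The expectation of a gamble in $\mathcal L_x$ depends on at most one coordinate $q(\omega)$, so it has the same minimum on $K_i'$ as on $K_i$. Hence $\mathcal D_i'\cap\mathcal L_x=\mathcal D_i\cap\mathcal L_x$. Also, $K_j=\operatorname{cyl}_xK_i$ has at most four vertices, so $K_j'=K_j$. Thus $\epsilon_x(\mathcal D_i')=\mathcal D_j=\mathcal D_j'$.

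Finally, $f_{ij}\in\mathcal D_i'\setminus\mathcal D_j'$, so distinct values remain distinct. The new assignment is a counterexample.

*Step 3: bounded description.* The set $\mathcal D_i'$ consists of the gambles positive at all vertices of $K_i'$, together with the planar cones $\mathcal D_i'\cap v^\perp$ for those vertices $v$. It is thus described by boundedly many real parameters. By (1) and (2), the existence of a counterexample of this shape is a first-order sentence over $\mathbb R$. It is decidable by [12]. ∎

**Proof of Lemma 9.**

*Item 1.* For variables $X,X'$, require
$$U_i^+\subseteq X,\qquad U_i^-\subseteq X',\qquad U_i^+\cdot U_i^-=0\qquad(1\le i\le n).$$
Require also $U_1^{\sigma_1}\cdots U_n^{\sigma_n}\ne0$ for every sign vector $\sigma$ other than $(-,\dots,-,+)$.

In a solution, choose $f_i\in U_i^+$ with $-f_i\in U_i^-$. Suppose that $\sum\lambda_if_i=0$ with $\lambda\ne0$, and choose $\sigma$ with all $\sigma_i\lambda_i\ge0$. Then the products for both $\sigma$ and $-\sigma$ are null, which is excluded. So the $f_i$ form a basis. A common point of $\mathcal M(X)$ and $\mathcal M(X')$ would annihilate this basis, so there is none.

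Conversely, let $K\cap K'=\emptyset$. Choose $g$ positive on $K$ and negative on $K'$, and a strictly positive $q_0\in\Delta$ with $\langle q_0,g\rangle=0$. Choose a basis $f_1,\dots,f_{n-1}$ of $q_0^\perp$ close to $g$, and put $f_n=f_1+\dots+f_{n-1}-\eta$. For small $\eta>0$, all $f_i$ are positive on $K$ and negative on $K'$.

As $q$ ranges over $\Delta$, the vector $(\langle q,f_i\rangle)_{i<n}$ covers a neighbourhood of the origin. Each required $\sigma$ is the sign vector of $(w_1,\dots,w_{n-1},\sum w_i-1)$ for some $w$. Using $\eta w$, we see that for small $\eta$ it is the sign vector of $(\langle q,f_i\rangle)_{i\le n}$ for some $q\in\Delta$. The sets $U_i^\pm=\mathcal C(\{\pm f_i\})$ then give a solution, since the product for $\sigma$ lies in $\mathcal D_{\{q\}}$.

*Item 2.* A *flower* around $K$ consists of credal sets $A_1,\dots,A_{n+2},B$ with
$$A_i\cap A_j=K\quad(i\ne j),\qquad A_i\cap B\ne\emptyset,\qquad K\cap B=\emptyset.$$
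This is expressible by item 1. Given a flower, choose $a_i\in A_i\cap B$ and let $d=\dim K$. We claim that at most $d+1$ of the $a_i$ lie in the affine hull $H$ of $K$. This is a closed-set variant of the theorem in [4].

The claim is clear for $d=0$. Otherwise work in $H$, with the origin in the interior of $K$, and let $A_i^\circ$ be the polar of $A_i\cap H$. For $i\ne j$ we have $K^\circ=\operatorname{conv}(A_i^\circ\cup A_j^\circ)$. So each extreme point of $K^\circ$ belongs to all but at most one $A_i^\circ$.

By separation, some $\ell\in K^\circ$ exceeds $1$ on $B\cap H$. By Carathéodory's theorem, $\ell$ is a convex combination of at most $d+1$ extreme points. It therefore belongs to all but at most $d+1$ of the $A_i^\circ$. But $\ell\notin A_i^\circ$ whenever $a_i\in H$. The claim follows.

Some $a_i$ thus lies outside $H$, so $d<\max_i\dim A_i$. If $d=n-2$, at least three lie outside $H$, and two of them lie on the same side. The pyramids over $K$ with these two apexes overlap outside $H$, near a relative interior point of $K$. This is impossible, so $d\le n-3$.

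Conversely, let $d\le n-3$. Choose two vertices of $\Delta$ that together raise the dimension of $H$ by two, and let $B$ be their segment. For distinct $a_i\in B$, the sets $A_i=\operatorname{conv}(K\cup\{a_i\})$ have dimension $d+1$. Their affine hulls meet pairwise in $H$, and $A_i\cap H=K$, so they form a flower with $B$.

Hence $\dim K\le n-3$ exactly when $K$ has a flower. For $k<n-3$, we have $\dim K\le k$ exactly when $K$ has a flower with all $\dim A_i\le k+1$. Downward induction on $k$ finishes the proof.

*Items 3 and 4.* Since $n\ge4$, item 2 covers $k=0$ and $k=1$. A point $q'$ lies strictly between $q$ and $q''$ exactly when three conditions hold:

- some credal set of dimension at most one contains all three points;
- some credal set contains $q,q'$ and omits $q''$;
- some credal set contains $q',q''$ and omits $q$.

Points are affinely independent exactly when any two disjoint non-empty subfamilies are contained in disjoint credal sets. ∎

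**Proof of Proposition 11.** Let $\Gamma=\{0,\dots,N\}^n\setminus\{0\}$. Take $N$ so large that $\Gamma$ contains a positive multiple of each fixed pin, each column of $T$ and each member of $\Gamma_0$. We identify proportional vectors.

Using Lemma 9, introduce variables $X_v$ for $v\in\Gamma$, and $X_*,X_{**}$, whose credal sets are points $q_v,q_*,q_{**}$. Require that:

- $q_{e_1},\dots,q_{e_n}$ are affinely independent;
- every strict betweenness relation among the $[v]$ holds among the $q_v$;
- $q_*$ lies strictly between $q_{c_0}$ and $q_{c_2}$, and $q_{**}$ lies strictly between $q_*$ and $q_{c_1}$.

Add the equations of $\Sigma$. Replace a pin of $X$ at $v$ by $X\cdot X_v\ne0$, and a movable pin by $X\cdot X_{**}\ne0$. For every variable $X$ of $\Sigma$ and every $j>4$, add $X\cdot X_{e_j}\ne0$. This defines $\Sigma^*$.

*Item 1.* Take the strictly desirable sets of the points $q_v=[v]$, $q_*=[p_0c_0+p_2c_2]$ and $q_{**}=[Tp]$. Extend each set $\mathcal D$ of the given solution to
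$$\big((\mathcal D\cup\{0\})\times\mathbb R^{n-4}_{\ge0}\big)\setminus\{0\}.$$
This preserves coherence, products and contradictions. The conditions $X\cdot X_v\neq0$ and $X\cdot X_{**}\neq0$ hold by Lemma 1(4).

*Item 2.* Let the columns of $\Lambda$ be positive multiples of the $q_{e_i}$, scaled so that $q_{e_1+e_i}=[\Lambda(e_1+e_i)]$. Call $v\in\Gamma$ *good* if $q_v=[\Lambda v]$. A point lying on two distinct lines, each spanned by good points, is good. We show that all points are good. Below, $i,j,l$ are distinct indices.

Suppose that $e_i+me_j$ and $e_i+m'e_l$ are good, with $1\le m,m'\le N$. Joining them to $e_l$ and $e_j$ respectively shows that $e_i+me_j+m'e_l$ is good. Projecting this point from $e_i$ onto the line $e_je_l$ shows that $me_j+m'e_l$ is good. In particular, taking $i=1$ shows that all $e_j+e_l$ are good.

Next, for $m<N$,
$$(e_i+me_j)+(e_j+e_l)=(e_i+e_l)+(m+1)e_j .$$
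If $e_i+me_j$ is good, so is this point. Projection from $e_l$ then shows that $e_i+(m+1)e_j$ is good. By induction and the previous paragraph, all vectors with two non-zero coordinates are good.

A vector with larger support lies, for each $i$ in its support, on the line through $e_i$ and the vector obtained by setting coordinate $i$ to zero. These lines are distinct. Induction on the size of the support shows that all of $\Gamma$ is good.

The remaining betweenness conditions give $p\in\mathbb R^3_{>0}$ with $q_*=[\Lambda(p_0c_0+p_2c_2)]$ and $q_{**}=[\Lambda Tp]$. By Lemma 1(2), $X\cdot X_v\ne0$ implies $q_v\in\mathcal M(X)$, and likewise for $q_{**}$. So the cones $\Lambda^\top X$ satisfy the equations and pins of $\Sigma$, and their elements are non-negative in all coordinates $j>4$.

If the sum of two such elements vanishes in those coordinates, so does each summand. By (1), the sections $\{f\in\mathbb R^4:(f,0)\in\Lambda^\top X\}$ therefore satisfy the same equations. They form a solution at $p$. ∎

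**Proof of Lemma 12.** First suppose that $T'$ arises by adding to column $i$ of $T$ a positive vector $a$ outside the column space of $T$. Require
$$W\subseteq X,\qquad X_\pm\subseteq W\cdot Y_\pm\ne0,\qquad X'\subseteq X_+\cdot X_-\ne0 .$$
Pin $W$ at $a$, and pin both $Y_\pm$ at the columns of $T'$.

In a solution, each $f\in X'$ is a sum $w+g$ with $w\in W\cup\{0\}$ and $T'^\top g\ge0$. Hence
$$T'^\top f=T^\top w+\langle a,w\rangle e_i+T'^\top g\in\operatorname{tr}_TX,$$
which proves item 1.

For item 2, choose $h$ with $T'^\top h=0$ and $\langle a,h\rangle=1$. Put
$$W=\{f\in X:\langle a,f\rangle\ge0\},\qquad Y_\pm=\mathcal C(\{\pm h\}),\qquad X_\pm=X'\cap(W\cdot Y_\pm).$$
For $f\in W$ we have $T'^\top f=T^\top f+\langle a,f\rangle e_i\in C$, so $W\subseteq X'$. By (3), all these sets and the required products are coherent. The pins hold.

Given $f\in X'$, let $w=f-\langle a,f\rangle h$. Then $\langle a,w\rangle=0$ and $T^\top w=T'^\top w=T'^\top f\in C$, so $w\in W$. Thus $f$ belongs to $X_+$ or $X_-$, according to the sign of $\langle a,f\rangle$. This gives $X_+\cdot X_-=X'$.

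For general charts, choose a chart $T''$ entrywise larger than $T$, and a rational $\mu$ with $\mu T'$ entrywise larger than $T''$. Pass from $T$ to $T''$ and then to $\mu T'$, one column at a time. Each of the six steps has the form above, provided that the incoming column is independent of the three current ones. These conditions say that six non-zero polynomials in the entries of $T''$ do not vanish, so a suitable rational $T''$ can be found. Concatenate the six tables. The factor $\mu$ changes neither traces nor lifts. ∎

**Proof of Lemma 14.**

*Item 1.* Use a nondeterministic machine with $m$ integer registers. Each instruction adds $\pm1$ to a register, or proceeds only if a register has a prescribed sign ($-$, $0$ or $+$). Such machines compute all recursively enumerable relations and can clear their work registers [8].

Let $\rho_1=2,\rho_2=3,\dots,\rho_m$ be the first primes. Encode register contents $r\in\mathbb Z^m$ by $\nu(r)=\prod\rho_i^{r_i}$. Choose the machine so that, from the code $1/c$ with $c\in G$, its possible final codes are exactly the numbers $1/d$ for which $[c,d]$ is enumerated.

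For each register $i$, add $\mathsf{In}(t)\to Z_i^0(t)$ and close $Z_i^0$ under scaling by $\rho_j^{\pm1}$ for $j\ne i$. Add also
$$Z_i^0(t)\to Z_i^\pm(\rho_i^{\pm1}t),\qquad Z_i^\pm(t)\to Z_i^\pm(\rho_i^{\pm1}t).$$
From $\mathsf{In}(s)$, the predicate $Z_i^\sigma$ is derived exactly at the points $s\nu(r)$ for which $r_i$ has sign $\sigma$.

Give each machine state a predicate. Translate additions into scalings, and sign tests into conjunctions with $Z_i^\sigma$. By unique factorization, derivations on the points $s\nu(r)$ follow the runs of the machine exactly.

Finally, add $\mathsf{In}(t)\to H(t)$, close both $H$ and $\mathsf{Out}$ under scaling by $2^{\pm1}$ and $3^{\pm1}$, and add
$$H(t)\wedge t\ge1\to P_{\rm initial}(t),\qquad P_{\rm final}(t)\wedge t\le1\to\mathsf{Out}(t).$$
Then $\mathsf{Out}(s)$ is derived exactly when some enumerated $[c,d]$ satisfies $s/c\ge1$ and $s/d\le1$.

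*Item 2.* Define open intervals $I_w$ for $w\in\mathbb Z^{<\omega}$, starting with $I_\emptyset=J$. Given $I_w$, compute a strictly increasing sequence $(g_{w,j})_{j\in\mathbb Z}$ in $G\cap I_w$ that tends to its two endpoints. Put $I_{wj}=(g_{w,j},g_{w,j+1})$. Enumerate all singletons $\{g_{w,j}\}$, and the closures of all $I_w$ with $w\notin\mathcal T_k$.

An uncovered point of $J$ lies in one interval at each level, and their indices form an infinite branch of $\mathcal T_k$. Conversely, $\overline{I_{wj}}$ is a compact subset of $I_w$, so the intervals along an infinite branch have a common point. Intervals of the same level are open and disjoint. This point is therefore not an endpoint, and it lies in the closure of no interval off the branch. Hence it is uncovered. ∎

**Proof of Proposition 15.** Take a solution at $p$. Put $s=\sqrt{p_2/p_0}$ and $\kappa=p_1/\sqrt{p_0p_2}$. For $u\in\mathbb R^3$, write
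$$u[r]=u_0+\kappa u_1r+u_2r^2 .$$
Then $\langle p,u\rangle=p_0u[s]$ and $(\delta_\rho u)[r]=u[\rho r]$. Define $\tau_t$ by $\tau_t[r]=(r-t)^2$.

By T1 and (4), every $u\in\operatorname{tr}R$ is non-negative on $sG$, and hence on $(0,\infty)$. If it vanishes at some $t>0$, it is a non-negative multiple of $\tau_t$. The same holds for the elements of each $\operatorname{tr}X_P$.

Declare $P(t)$ true when $\tau_t\notin\operatorname{tr}X_P$. We verify the clauses by contraposition.

*Conjunction.* If $\tau_t\in\operatorname{tr}X_{P''}$, then $\tau_t=u+u'$ with $u\in\operatorname{tr}X_P$ and $u'\in\operatorname{tr}X_{P'}$. Both vanish at $t$, so at least one is a positive multiple of $\tau_t$.

*Scaling.* Use (4) and $\delta_\rho\tau_{\rho t}=\rho^2\tau_t$.

*Guard.* Let $t\le1$ and $\tau_t\in\operatorname{tr}X_{P'}$. Write $\tau_t=u+v$ with $u\in\operatorname{tr}X_P$ and $v\in\operatorname{tr}Y$. By the pins of $Y$, each summand of
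$$v[t]=(1-t^2)v_0+\kappa tv_1+t^2(v_0+v_2)$$
is non-negative. Hence $u[t]=0$ and $v_1=0$. So $u$ is a multiple of $\tau_t$ with the same non-zero middle coordinate, and $u=\tau_t$. For the guard $t\ge1$, use $v[t]=(v_0+v_2)+\kappa tv_1+(t^2-1)v_2$.

Now consider T5. There is $h\in U_+$ with $-h\in U_-$. By the pins, $h$ spans $\ker T^\top$. The cone $V=X_{\mathsf{In}}\cdot E$ contains neither $h$ nor $-h$, so it misses this kernel.

Choose $f\in X_{\mathsf{Out}}$ with $-f\in E$. Then $T^\top f\ne0$, and the pin of $E$ gives $(T^\top f)[s]\le0$. After rescaling, $T^\top f=\tau_s$. So $\mathsf{Out}(s)$ is false.

Suppose that $\mathsf{In}(s)$ were false too. Then $\tau_s=T^\top w+v$ with $w\in X_{\mathsf{In}}\cup\{0\}$ and $v\ge0$. Evaluation at $s$ gives $v=0$. But then $w-f\in V\cap\ker T^\top$, a contradiction. Our interpretation thus satisfies the clauses and $\mathsf{In}(s)$, but not $\mathsf{Out}(s)$. Hence $s$ is not accepted.

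Conversely, suppose that $s$ is not accepted. Take $p=(1,s,s^2)$, so that $\kappa=1$. Let $O$ be the set of $u$ with $u_0>0$, $u_2>0$ and $u[r]>0$ for all $r>0$. For $A\subseteq(0,\infty)$, put
$$C_A=(\mathbb R^3_{\ge0}\setminus\{0\})\ \cup\ O\ \cup\ \{\mu\tau_t:\mu>0,\ t\in A\}.$$
Adding to $\tau_t$ either a non-zero non-negative vector or a positive multiple of another $\tau_{t'}$ gives an element of $O$. So $C_A$ is coherent. Moreover,
$$\tau_t\in C_A\iff t\in A,\qquad C_A\cdot C_{A'}=C_{A\cup A'},\qquad\delta_\rho C_A=C_{A/\rho}.$$

Let $A(P)$ be the set of $t$ for which $P(t)$ is not derivable from $\mathsf{In}(s)$. Put $X_P=\operatorname{lift}C_{A(P)}$ and $R=\operatorname{lift}C_{(0,\infty)}$. The displayed identities give T1, T2 and T3.

For the guard $t\le1$, take $v=(1,0,-1)$ and $Y=\operatorname{lift}\mathcal C(\{v\})$. The pins hold, and $X_P\cdot Y\ne0$ because $-v\notin C_{A(P)}$. For $t>1$ we have $\tau_t-\eta v\in O$ when $\eta>0$ is small, so $\tau_t\in C_{A(P)}\cdot\mathcal C(\{v\})$. Since $A(P')\subseteq A(P)\cup(1,\infty)$, T4 follows. For the other guard, use $-v$ and $t<1$.

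Finally, put $E=\operatorname{lift}\mathcal C(\{-\tau_s\})$ and $U_\pm=\mathcal C(\{\pm h\})$, where $h$ spans $\ker T^\top$. The pins hold. Since $s\in A(\mathsf{Out})\setminus A(\mathsf{In})$, we have $X_{\mathsf{Out}}\cdot E=0$, while $X_{\mathsf{In}}\cdot E$ is the lift of a coherent set. By (3), T5 holds. ∎

**Proof of Proposition 16.** Suppose that $\mathcal T_k$ has an infinite branch. Choose $s\in J_k$ that is not accepted, and put $\theta=1/(1+s^2)$. Propositions 15 and 11 give a solution of $\Sigma_\Pi^*$ with $X_v=\mathcal D_{\{v\}}$ for $v\in\Gamma_0$ and $X_*=\mathcal D_{\{z(\theta)\}}$.

Choose a closed interval $I\subset(\frac12,1)$ containing $\frac34$ and $2^k\theta$. Put
$$L=\mathcal D_{z([0,1])},\qquad L'=\mathcal D_{z'([0,1])},\qquad B=\mathcal D_{z(I)}.$$
This extends to a solution of the presentation. By (5) and Lemma 1, $\beta_k=\mathcal D_{z(2^{-k}I)}$. Hence $X_*\cdot\beta_k\ne0$.

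Conversely, take a solution with $X_*\cdot\beta_k\ne0$. Obtain $p$ and $\Lambda$ from Proposition 11. By Proposition 15, $s=\sqrt{p_2/p_0}$ is not accepted.

The maps $\zeta(\theta)=[\Lambda z(\theta)]$ and $\zeta'(\theta)=[\Lambda z'(\theta)]$ parametrize two segments monotonically. Their coordinates are ratios of affine functions with positive denominators. Two such ratios that agree at three points agree everywhere. The premises therefore give
$$\pi_x\zeta(\theta)=\pi_x\zeta'(\theta),\qquad\pi_y\zeta'(\theta)=\pi_y\zeta(\theta/2)\qquad(0\le\theta\le1).$$
They also make $\pi_x$ injective on the line containing $\mathcal M(L')$, and $\pi_y$ injective on the line containing $\mathcal M(L)$. Finally, they give $\mathcal M(B)\subseteq\zeta((\frac12,1))$.

Since $\beta_k\ne0$, all its subterms are coherent. Lemma 1 and induction yield
$$\mathcal M(\beta_k)\subseteq\zeta\big((2^{-k-1},2^{-k})\big).$$
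The set $\mathcal M(\beta_k)$ contains the point $\zeta(1/(1+s^2))$ of $\mathcal M(X_*)$, so $s\in J_k$. As $s$ is not accepted, $\mathcal T_k$ has an infinite branch. ∎
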